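\documentclass[conference]{IEEEtran}

\usepackage{amssymb} \usepackage{amsmath} \usepackage{amsthm} \usepackage{algorithm} \usepackage{algorithmic}

\newtheorem{definition}{Definition} \newtheorem{theorem}{Theorem} \newtheorem{corollary}{Corollary}

\begin{document}

\title{Random-Fit in Green Data Centers: A Counterexample and Short Proofs of Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle


\begin{abstract}
A green data center must decide online whether to run a job early or to hold it for cheaper energy. Wang, Zhang, Yang and Li (2015) proposed the algorithm Random-Fit for this task and stated that it is $1.25$-competitive whenever all jobs have the same length and machine requirement. That statement is false: three unit jobs force the ratio $3/2$ for all prices and all choices of the algorithm's probabilities. We give short proofs of two corrected statements, in which their probability formula is applied to every pair of slot values. First, the bound $1.25$ holds for unit jobs that run one at a time and have windows of at most two slots, provided that simultaneous arrivals are handled in deadline order. None of these four conditions can simply be omitted. Second, for unit jobs with a common machine requirement and arbitrary windows, the ratio is at most $2.25$, and this value is attained for suitable prices.
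\end{abstract}


\section{Introduction}

This paper concerns online profit maximization in a \emph{green data center}, which draws on free but intermittent \emph{green energy} and buys \emph{brown energy} at a price that depends on the hour. Postponing a job may lower its energy bill, but the postponed job may then block a later one. The algorithm Random-Fit of Wang, Zhang, Yang and Li~\cite{WZYL15} settles this conflict by a biased coin.

Let $0 < v_{on} < v_{off} < v_g = 1$ be the normalized profits of running a job on on-peak brown, off-peak brown and green energy. Put
\[
x = \frac{v_{on}}{v_{off}}, \qquad y = \frac{v_{off}}{v_g}, \qquad f(z) = 1 + z - z^2 .
\]
The main theorem of~\cite{WZYL15} (Theorem~3 there) asserts that, for jobs of equal length and equal machine requirement, Random-Fit has competitive ratio
\[
c_0 = \max\{f(x), f(y)\} \le 1.25 .
\]

Our aim was a simpler proof of this theorem at full strength. \emph{We do not give one, because the theorem is false as stated.} Theorem~\ref{thm:false} is a three-job counterexample, and Theorem~\ref{thm:gps} recalls why no other online algorithm has the asserted guarantee. We prove two statements in its place.

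\begin{itemize}
\item Random-Fit is $1.25$-competitive for unit jobs that run one at a time, have windows of at most two slots, and are handled in deadline order when they arrive together (Theorem~\ref{thm:main}). This class contains all inputs examined in the proof in~\cite{WZYL15}, and it allows arbitrarily long chains of overlapping windows.
\item Random-Fit is $2.25$-competitive for unit jobs with a common machine requirement and arbitrary windows (Theorem~\ref{thm:unit}).
\end{itemize}

Both statements refer to Algorithm~\ref{alg:rf}, which fixes details left open in~\cite{WZYL15}. If no job mixes energy types, the exact ratios on these two classes are $c_1$ and $1 + c_1$, where
\[
c_1 = \max\{f(x), f(y), f(xy)\}.
\]
The upper bounds rest on one identity and one inequality about the coin. They use no potential function and no outside result.


\subsection{Problem formulation}

We work in the model of~\cite{WZYL15}.

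\paragraph*{Machine resources}

There are $M$ machines and time slots $1, 2, \ldots$. A busy machine uses one unit of energy per slot.

\paragraph*{Job requests}

Every job needs $q$ machines for $P$ consecutive slots inside its \emph{window} $[r, d] = \{r, \ldots, d\}$. It is revealed at time $r$, and the scheduler then either rejects it or reserves slots for it permanently. A \emph{unit job} has $P = 1$. A unit job is \emph{tight} if its window is $[r, r]$ and \emph{flexible} if its window is $[r, r+1]$.

\paragraph*{Time-sensitive energy costs}

Green energy cannot be stored, and it is spent before brown energy. A job earns $v_{on}$, $v_{off}$ or $1$ per slot when it runs entirely on the corresponding type of energy. The scheduler knows the supply and the prices throughout the window of an arriving job. Our lower bounds hold even if it knows them for all time.

\paragraph*{Objective}

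The goal is maximum net profit. For unit jobs, each slot has $\lfloor M/q \rfloor$ \emph{places}, which are filled in order. The \emph{value} of the $i$th place is the profit added by an $i$th job in that slot. These values are positive and nonincreasing in $i$, and the net profit is the total value of the filled places. An instance is \emph{pure} if all values lie in $\{v_{on}, v_{off}, 1\}$. If $q > M/2$, then jobs run one at a time, and slot $t$ has a single place, whose value we denote by $w_t$.


\subsection{Related work}

Random-Fit and the bound $c_0$ appear in~\cite{WZL14, WZYL15}. The argument in~\cite{WZYL15} evaluates four inputs, each with one or two jobs on two empty adjacent slots, and does not show that other inputs reduce to these. We know of no later proof or correction. The function $f$, the bias of the coin and the two-slot inputs used below all come from those papers.

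Lower bounds for throughput scheduling already conflict with the ratio $1.25$. Goldman, Parwatikar and Suri~\cite{GPS00} proved a randomized lower bound of $4/3$ for equal-length jobs; see also~\cite{CJST07}. Ebenlendr and Sgall~\cite{ES08} proved a lower bound tending to $e/(e-1)$ for unit jobs that must be placed on arrival on many machines. The blocking effect in our counterexample is also familiar. It appears in the work of Feng \emph{et al.}~\cite{FTWW26} on earliest-slot assignment and as an introductory example in~\cite{He26}.

The closest positive result is the $1.25$-competitive algorithm of Bartal \emph{et al.}~\cite{BCC04} for unit jobs with windows of at most two slots, which is analyzed with a potential function. Chin and Fung~\cite{CF03} gave the matching lower bound. In that problem the weights belong to jobs, whereas here they belong to slots. With unit jobs, our problem is a case of online vertex-weighted matching, for which a different algorithm achieves $e/(e-1)$~\cite{AGKM11}. The upper bound in Theorem~\ref{thm:unit} adapts the standard argument that greedy matching is $2$-competitive~\cite{KVV90}.


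\section{Online Algorithms}

We first show that the bound $1.25$ fails in general. We then prove it for short windows, and finally turn to arbitrary windows. We write $OPT$ for the optimal offline profit and $RF$ for the expected profit of Random-Fit.

\begin{definition}[Competitive ratio~\cite{BE98}]
An online algorithm is $c$-competitive against an oblivious adversary if there is a constant $\delta$ such that, on every input fixed in advance, $OPT$ is at most $\delta$ plus $c$ times the algorithm's expected profit. Its competitive ratio is the infimum of such $c$.
\end{definition}

Our upper bounds have $\delta = 0$. Each small example below can be repeated on disjoint time intervals, independently if it is random, so $\delta$ does not affect the lower bounds.


\subsection{Competitive analysis for jobs of equal size}

When green energy suffices, Random-Fit gives a job its earliest available interval and tosses no coin~\cite[Algorithm~1, lines 2--3]{WZYL15}. The counterexample uses nothing else about the algorithm.

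\begin{theorem}
For all prices and all choices of its probabilities, Random-Fit has competitive ratio at least $3/2$, even for unit jobs with $q = M$ and windows of at most three slots.
\label{thm:false}
\end{theorem}

\begin{IEEEproof}
Supply $M$ units of green energy in every slot. Release two jobs with window $[1,3]$ and one job with window $[2,2]$. At time $1$, Random-Fit reserves slots $1$ and $2$. It therefore rejects the third job and earns $2$. Running the first two jobs in slots $1$ and $3$ and the third in slot $2$ earns $3$.
\end{IEEEproof}

Changing the algorithm does not restore the statement. For completeness we include the known argument.

\begin{theorem}[Goldman, Parwatikar and Suri~\cite{GPS00}]
For $P = 2$ and $q = M$, every randomized online algorithm has competitive ratio at least $4/3$, even if it need not reserve slots in advance.
\label{thm:gps}
\end{theorem}

\begin{IEEEproof}
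Let all energy be green. Release a job with window $[1,5]$, and a second job whose window is $[2,3]$ or $[3,4]$ with equal probability. In both cases the two jobs can be completed. If the algorithm starts the first job in slot $1$, that job meets $[2,3]$. If it starts it later, the job meets $[3,4]$. Whether to start in slot $1$ is decided before the second job appears, so the algorithm completes at most $3/2$ jobs in expectation.
\end{IEEEproof}


\subsection{Randomized algorithm Random-Fit}

For the rest of this section all jobs are unit jobs. For $0 < z \le 1$ we have $1 \le f(z) \le 1.25$, and we set
\[
p(z) = z / f(z).
\]
The \emph{offer} of a slot that is not full is the value of its first free place.

\begin{algorithm}
\caption{Random-Fit, on the arrival of a unit job $j$}
\begin{algorithmic}[1]
\IF{every slot in the window of $j$ is full}
\STATE reject $j$;
\ELSE
\STATE let $a$ be the earliest offer and $b$ the largest offer in the window;
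\STATE with probability $p(a/b)$ take the earliest offer, and otherwise take the earliest offer of value $b$.
\ENDIF
\end{algorithmic}
\label{alg:rf}
\end{algorithm}

The coins are independent. The probabilities $p(x)$ and $p(y)$ are those of~\cite[Corollary~3]{WZYL15}. Since $p(1) = 1$, a job whose earliest offer is green takes it; this is how the green-energy test is applied in the proof in~\cite{WZYL15}. Using the same formula for all other pairs $(a,b)$ and breaking ties toward earlier slots are our conventions.

We need two properties of the coin. With $z = a/b$,
\begin{align}
p(z)\, a + (1 - p(z))\, b &= b / f(z), \label{eq:gain}\\
p(z) &\ge z^2. \label{eq:square}
\end{align}
The first holds because $f(z) - z(1-z) = 1$. The second holds because $1 - z f(z) = (1-z)^2 (1+z) \ge 0$.

Call an instance \emph{short} if $P = 1$, $q > M/2$, every job is tight or flexible, and tight jobs are handled first among the jobs released at the same time.

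\begin{theorem}
Consider a short instance. Let $c \ge 1$ satisfy $c \ge f(w_s/w_k)$ whenever $s < k$ and $w_s < w_{s+1} < \cdots < w_k$. Then $OPT \le c \cdot RF$. In particular, $OPT \le 1.25 \cdot RF$ on every short instance.
\label{thm:main}
\end{theorem}

\begin{IEEEproof}
Let $W(s,k) = w_s + \cdots + w_k$, and let $R(s,k)$ be the expected value of the slots in $[s,k]$ that Random-Fit fills. Both are $0$ if $k < s$. A slot is \emph{certain} if it is filled with probability $1$. Slot $t$ is \emph{risky} if exactly one job is released at $t$, this job is flexible, and $w_t < w_{t+1}$.

Slot $t+1$ is always empty when time $t$ begins. Three facts follow directly from the algorithm.

\begin{enumerate}
\item[(i)] Suppose a flexible job is released at $t$. If slot $t$ is already full, or if another job is released at $t$, then slots $t$ and $t+1$ are both full once the jobs of time $t$ have been handled.
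\item[(ii)] A slot at which some job is released is risky or certain.
\item[(iii)] Given any history, a flexible job released alone at $t$ earns at least $w_{t+1}/c$ in expectation. This is~\eqref{eq:gain} if slot $t$ is empty and $w_t < w_{t+1}$. Otherwise the job earns at least $w_{t+1}$.
\end{enumerate}

\paragraph{An interval that ends in a certain slot}

Suppose that slot $k$ is certain and that a job is released at each of the times $s, \ldots, k-1$. We show that
\begin{equation}
c \cdot R(s,k) \ge W(s,k). \label{eq:run}
\end{equation}
Both sides are additive, so we may cut the interval after each certain slot. A piece with one slot is trivial. By (ii), we may therefore assume that $s < k$ and that $s, \ldots, k-1$ are all risky. Condition on the history before time $s$. If slot $s$ is already full, then repeated use of (i) fills the whole interval. So let slot $s$ be empty. We count three disjoint sources of profit in $[s,k]$.

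First, the jobs released at $s, \ldots, k-2$ lie in $[s,k-1]$, and by (iii) they earn at least $W(s+1,k-1)/c$.

Second, the job released at $k-1$ runs in slot $k-1$ if all jobs released in $[s,k-1]$ run at once. Apply~\eqref{eq:square} to every coin but the last, and $p(z) \ge z/c$ to the last. This contributes
\[
w_{k-1} \prod_{t=s}^{k-1} p\Big(\frac{w_t}{w_{t+1}}\Big)
\ge w_{k-1} \Big(\frac{w_s}{w_{k-1}}\Big)^2 \frac{w_{k-1}}{c\, w_k}
= \frac{w_s^2}{c\, w_k}.
\]

Third, slot $k$ contributes $w_k$, and
\[
c\, w_k \ge f(w_s/w_k)\, w_k = w_k + w_s - w_s^2 / w_k .
\]
Adding the three contributions gives~\eqref{eq:run}.

\paragraph{The whole instance}

Cut the time axis after each slot at which no flexible job is released. No window crosses a cut, so it suffices to treat one resulting block $[s,e]$. A flexible job is released at each of $s, \ldots, e-1$.

Suppose the block has a further job. If that job is released at $e$, it is tight, and slot $e$ is certain. If it is released earlier, repeated use of (i) shows that slot $e$ is certain. Then~\eqref{eq:run} gives $c \cdot R(s,e) \ge W(s,e)$, and no schedule earns more than $W(s,e)$ in the block.

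Otherwise the block has fewer jobs than slots. Let $i$ be a slot of least value in it. No schedule earns more than $W(s,i-1) + W(i+1,e)$ in the block. If $i > s$, then $w_{i-1} \ge w_i$, so slot $i-1$ is certain by (ii). Hence, by~\eqref{eq:run}, Random-Fit earns at least $W(s,i-1)/c$ in the slots before $i$. The jobs released at $i, \ldots, e-1$ use none of those slots, and by (iii) they earn at least $W(i+1,e)/c$.
\end{IEEEproof}

\begin{corollary}
On pure short instances, the competitive ratio of Random-Fit is exactly $c_1$, and no randomized online algorithm has a smaller one.
\label{cor:exact}
\end{corollary}

\begin{IEEEproof}
The ratio of a smaller value to a larger one is $x$, $y$ or $xy$, so Theorem~\ref{thm:main} applies with $c = c_1$.

For the lower bound, choose values $a < b$ with $f(a/b) = c_1$ and give them to slots $1$ and $2$. Release a flexible job at time $1$. With probability $1 - a/b$, release a tight job at time $2$. An algorithm that uses slot $1$ earns at most $a + (1 - a/b)\,b = b$ in expectation, and one that does not also earns at most $b$. The expected optimum is $b + (1 - a/b)\,a = c_1 b$.
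\end{IEEEproof}

Thus the formula $c_0$ can fail even on two slots. For $x = y = 3/4$ we have $c_0 = 19/16 < 319/256 = c_1$. It is valid in the following cases.

\begin{corollary}
A pure short instance satisfies $OPT \le c_0 \cdot RF$ if $\min\{x,y\} \le 1/2$, or if no run of consecutive slots with strictly increasing values leads from $v_{on}$ to $1$.
\label{cor:c0}
\end{corollary}

\begin{IEEEproof}
In the first case $f(xy) \le f(\min\{x,y\})$, because $f$ increases on $[0,1/2]$; hence $c_1 = c_0$. In the second case, every ratio $w_s/w_k$ in Theorem~\ref{thm:main} is $x$ or $y$.
\end{IEEEproof}


\subsection{On unit jobs with arbitrary windows}

With unrestricted windows, the ratio on pure instances grows by exactly $1$.

\begin{theorem}
Consider unit jobs with any common $q \le M$, arbitrary windows, and any order of simultaneous arrivals. Let $c$ be the maximum of $f(a/b)$ over all place values $a \le b$. Then
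\[
OPT \le (1 + c)\, RF \le 2.25 \cdot RF .
\]
On pure instances, with no bound on the number of slots in a window or a price period, the competitive ratio of Algorithm~\ref{alg:rf} is exactly $1 + c_1$. This equals $2.25$ when $v_{off} = 1/2$.
\label{thm:unit}
\end{theorem}

\begin{IEEEproof}
Fix an optimal schedule. For a job $j$ in it, let $u_j$ be the value of its place. Let $A_j$ be the event that Random-Fit has already filled this place when it handles $j$. These places are distinct, so $\sum_j u_j \Pr[A_j] \le RF$. If $A_j$ fails, then $j$ sees an offer of at least $u_j$, and by~\eqref{eq:gain} it earns at least $u_j/c$ in expectation. Hence $\sum_j u_j (1 - \Pr[A_j]) \le c \cdot RF$. The sum of these two inequalities is the upper bound.

For the lower bound, let $q = M$, choose values $a < b$ with $f(a/b) = c_1$, and write $p = p(a/b)$. Give value $a$ to the slots in $[1,n]$ and value $b$ to those in $[n+1,3n]$. Release $n$ jobs with window $[1,3n]$. Random-Fit puts them in $[1,X] \cup [n+1, 2n-X]$, where $X$ is binomial with parameters $n$ and $p$. By~\eqref{eq:gain}, they earn $nb/c_1$ in expectation.

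Let $k = \lfloor pn \rfloor$, with $n$ large enough that $k \ge 2$. Release one tight job in each slot of $[2,k] \cup [n+1,2n-k]$. Random-Fit accepts at most $|X - k|$ of them. Since $X$ has variance at most $n$, we have $E|X-k| \le \sqrt{n} + 1$, and so
\[
RF \le nb/c_1 + \sqrt{n} + 1 .
\]
An offline schedule can accept all tight jobs and put the first $n$ jobs in $[2n+1,3n]$. By $k \le pn$ and~\eqref{eq:gain},
\[
OPT \ge nb + (k-1)a + (n-k)b \ge nb + nb/c_1 - 1 .
\]
Letting $n \to \infty$ gives the ratio $1 + c_1$.
\end{IEEEproof}


\section{Performance Evaluation}

We evaluate the bounds at the prices used in~\cite{WZYL15}, and then test the hypotheses of Theorem~\ref{thm:main}. All figures are calculated rather than simulated. They concern worst cases and do not contradict the measurements reported in~\cite{WZYL15}.


\subsection{Settings}

In~\cite{WZYL15}, a machine draws $140$~W and earns \$0.022 per hour, and brown energy costs \$0.13 or \$0.08 per kWh. This gives $v_{on} = 19/110$ and $v_{off} = 27/55$. Since $y < 1/2$, we have $c_0 = c_1 = 3781/3025$. At these prices the ratio of Random-Fit is about $1.2499$ on pure short instances, and about $2.2499$ on the pure instances of Theorem~\ref{thm:unit}.


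\subsection{Result and analysis}

Relaxing any one of the four conditions on a short instance can push the ratio above $1.25$.

\paragraph*{Window length}

Three slots already give the ratio $3/2$, by Theorem~\ref{thm:false}.

\paragraph*{Order of simultaneous arrivals}

Take $q = M$ and two green slots. If a job with window $[1,2]$ is handled before one with window $[1,1]$, the latter is lost and the ratio is $2$.

\paragraph*{Job length}

Let $P \ge 2$ and $q = M$. Let the slots in $[1,P-1]$ be on-peak without green energy, and let those in $[P,2P-1]$ be green. Release two jobs with windows $[1,P]$ and $[P,2P-1]$, so that each has a single possible starting time. Random-Fit accepts the first and loses the second. The ratio is $P/(1 + (P-1)v_{on})$, which tends to $1/v_{on}$ as $P$ grows. So on the full class of equal-size jobs, Random-Fit has no bound independent of both the prices and $P$.

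\paragraph*{One job at a time}

Let $M = 2$, $q = 1$, $v_{off} = 1/2$ and $v_{on} = 1/100$. Slot $1$ is off-peak without green energy, and slot $2$ is on-peak with one green unit. Release two flexible jobs at time $1$ and a tight job at time $2$. Then $OPT = 2$. With probability $p(1/2)^2 = 4/25$, both flexible jobs take slot $1$ and Random-Fit earns $2$. Otherwise exactly one of them takes slot $2$, and it earns $1.51$. Thus $RF = 1.5884 < OPT/1.25$.


\section{Conclusions}

Equal job sizes do not make Random-Fit, or any other online algorithm, $1.25$-competitive. The two-slot calculation of~\cite{WZYL15} does extend to all short instances, because the bound $p(z) \ge z^2$ telescopes along a run of rising values. On pure short instances Random-Fit is optimal, with ratio $c_1$. On pure unit-job instances with arbitrary windows its ratio is $1 + c_1$.


\end{document}
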